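# The memory of the replica symmetry breaking order parameter in the Ising spin glass on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the path-dependent order parameter of the full replica symmetry breaking scheme on random regular graphs can be replaced by a small Markov process. We consider symmetric $\pm1$ couplings in zero field, with $\sqrt{c-1}\tanh\beta$ in a compact subset of $(1,\infty)$ and connectivity $c$ large but fixed. In this regime, we prove that an order parameter whose free energy is within $\varepsilon$ of the optimum must distinguish at least $\varepsilon^{-A}$ histories, for every $A$ and all sufficiently small $\varepsilon$. Hence additively separable cavity fields miss the optimum by a fixed amount, and the error of Markov chains with $S$ states decays more slowly than any power of $S$. Rapidly oscillating functions of a single Gaussian process do approach the optimum, so the obstruction is the amount of memory, and not the Markov property itself.

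## 1 Introduction

The Parisi solution of the Sherrington–Kirkpatrick (SK) model [1], proved by Guerra and Talagrand [2], is computed from a partial differential equation in one space variable. In zero field it has full replica symmetry breaking (full-RSB) in the whole low temperature phase [3]. Nevertheless, a single number, the accumulated cavity field, summarizes all the previous levels of the hierarchy.

On sparse graphs, the cavity method of Mézard and Parisi [4] uses a tower of distributions, which grows with the number of RSB steps. It gives rigorous bounds on the free energy, including on random regular graphs [5]. For Poissonian graphs these bounds are now known to be sharp [6].

Two descriptions of the full-RSB limit have been put forward.

- Parisi [7] proposed to generate the cavity fields by a finite-dimensional Markov process, so that a differential equation is still available.
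- Concetti [8] let the cavity field be an arbitrary functional of a Brownian path, and represented the free energy by two stochastic control problems, analysed further in [9]. He argued that additively separable fields are inadequate, and that the loss of the Markov property is what separates sparse graphs from the SK model.

The natural improvement of the second scheme would be to discard most of the path. We know of no earlier lower bound on how much of it must be kept.

In this paper, we prove such a bound in the glassy phase at large fixed connectivity. The number of histories that an $\varepsilon$-optimal order parameter must distinguish grows faster than every power of $1/\varepsilon$. The bound is uniform in the number of RSB steps, and needs neither existence nor uniqueness of an optimizer.

The proof shows that near-optimality forces the conditional moments of the cavity magnetization to move in many small steps, and in arbitrarily many independent directions. A martingale with these two properties cannot live on a small set.

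The paper is organized as follows. Section 2 defines the model and states the results. Section 3 derives an approximate cavity equation. Section 4 studies its solutions on short intervals of the Parisi parameter, and Section 5 counts the histories. The appendix contains the Gaussian example.

## 2 The model

We consider $N$ Ising spins on a random $c$-regular graph, with Hamiltonian $\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j$ and independent uniform signs $J_{ij}$. We put
$$k=c-1,\qquad \theta=\tanh\beta,\qquad b=\theta\sqrt k .$$

**The free energy functional.** An *order parameter* $\nu$ is a standard probability space with a filtration $(\mathcal F_x)_{0\le x\le1}$ and an $\mathcal F_1$-measurable cavity magnetization $m=\tanh\beta h\in[-1,1]$. We write
$$m_x=\mathbb E[m|\mathcal F_x],\qquad q(x)=\mathbb E\,m_x^2 .$$

We call $\nu$ *finite-step* if the filtration is right-continuous and changes only at levels $0=x_0<x_1<\dots<x_r<1$. For a bounded variable $Y$, let
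$$\phi_{x_r}=Y,\qquad \phi_{x_{j-1}}=\frac1{x_j}\log\mathbb E\big[e^{x_j\phi_{x_j}}\big|\mathcal F_{x_{j-1}}\big],\qquad \mathcal E(Y)=\mathbb E\,\phi_0, \tag{1}$$
with $\phi_x$ constant between levels.

We call $\nu$ *Brownian* if the filtration is that of a Brownian motion $\omega$ with a normal starting point. In this case, as in [8],
$$\mathcal E(Y)=\sup_R\Big\{\mathbb E[R_1Y]-\int_0^1\frac1x\,d\,\mathbb E[R_x\log R_x]\Big\}, \tag{2}$$
where $R$ ranges over positive martingales with $R_0=1$.

Take independent copies $m_i$, with the product filtration, and $\mathcal F_0$-measurable couplings. Up to an additive constant, the functional of [8] is
$$\Phi(\nu)=\mathcal E\Big(\log\frac12\sum_{\sigma=\pm1}\prod_{i=1}^c(1+\theta J_i\sigma m_i)\Big)-\frac c2\,\mathcal E\big(\log(1+\theta Jm_1m_2)\big).$$
Let $\Phi_*$ be its infimum over finite-step order parameters. By [5],
$$\limsup_N N^{-1}\mathbb E\log Z_N\le\log2+\tfrac c2\log\cosh\beta+\Phi_* .$$
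A lower bound on $\Phi(\nu)-\Phi_*$ therefore also bounds the error with respect to the true free energy.

**The memory.** Let $W_1$ be the Wasserstein distance. The *memory* $S_\nu(\varepsilon)$ is the least $S$ with the following property. For all $t\le y<1$ and almost every realization of $\mathcal F_0$, there are laws $\pi_1,\dots,\pi_S$ on $[-1,1]$ such that
$$\mathbb E\Big[\min_{i\le S}W_1\big(\mathrm{Law}(m_y|\mathcal F_t),\pi_i\big)\,\Big|\,\mathcal F_0\Big]\le\varepsilon .$$
Thus histories that make nearly the same prediction are counted once, and dependence on the root variable is free.

**Theorem 1.** *Let $1<b_1\le b_2<\infty$. There is $c_0$ such that the following holds whenever $c\ge c_0$ and $b\in[b_1,b_2]$. For every $A>0$ there is $\varepsilon_0=\varepsilon_0(A,c,\beta)>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every finite-step or Brownian $\nu$,*
$$\Phi(\nu)\le\Phi_*+\varepsilon\quad\Longrightarrow\quad S_\nu(\varepsilon)\ge\varepsilon^{-A}.$$

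We say that $\nu$ is *driven by* $X$ if, given $\mathcal F_0$, the process $X$ is Markov for the filtration and $m$ is a function of $X_1$.

**Corollary 2.** *Let $c,\beta$ be as in Theorem 1, let $\eta>0$, and let $\nu$ be driven by $X$.*

(a) *If $X$ is real, its transition kernels preserve nondecreasing functions, and $m$ is nondecreasing in $X_1$, then $\Phi(\nu)-\Phi_*\ge a$.*

(b) *If each $X_t$ takes at most $S$ values, then $\Phi(\nu)-\Phi_*\ge aS^{-\eta}$.*

(c) *If $X_t\in\mathbb R^d$, $\mathbb E[|X_t|\,|\mathcal F_0]\le L$, and the maps $z\mapsto\mathrm{Law}(m_y|X_t=z,\mathcal F_0)$ are $L$-Lipschitz in $W_1$, with $L\ge1$, then $\Phi(\nu)-\Phi_*\ge aL^{-\eta}$.*

*The constant $a>0$ depends only on $c,\beta$ in (a), also on $\eta$ in (b), and also on $\eta,d$ in (c).*

Case (a) includes all additively separable fields $h=\sum_jh_j(W^{(j)})$, with independent $W^{(j)}$ and any number of steps. By the comparison theorem, it also includes nondecreasing functions of scalar diffusions with Lipschitz coefficients, whatever their Lipschitz constants.

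*Proof.* In (a), the conditional laws are stochastically ordered. The distance $W_1$ between two of them is then the difference of their means, so $S_\nu(\varepsilon)\le3/\varepsilon$. In (b), $S_\nu(\varepsilon)\le S$. In (c), covering the ball of radius $4L/\varepsilon$ at scale $\varepsilon/2L$ gives $S_\nu(\varepsilon)\le(CL/\varepsilon)^{2d}$. Apply Theorem 1 with $A$ large. ∎

Some restriction on $X$ and $m$ is necessary, as the appendix shows.

**Proposition 3.** *For all $c\ge3$ and $\beta>0$, $\Phi_*$ is the infimum of $\Phi$ over the Brownian order parameters $m=g\big(\omega(0)+\int_0^1v(x)\,d\omega(x)\big)$, with $v$ a deterministic step function and $g$ smooth and periodic.*

**Conventions.** By compactness, it suffices to fix $b_*>1$ and prove Theorem 1 for $c$ large and $b$ close to $b_*$. Constants $C$ depend only on $b_*$. Constants $C'$ and $a>0$ may depend on $c,\beta$ and on a dimension $D$ introduced later. No constant depends on $\varepsilon$, on the order parameter, or on its levels.

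## 3 The finite replica symmetry breaking problem

In the first subsection, we expand the cavity map in replicas, with bounds independent of the number of levels. In the second, we replace a nearly optimal order parameter by an approximate fixed point. In the last, we collect what is needed from the SK model.

### 3.1 The replica expansion

**Genealogies.** A *genealogy* $\tau$ is a rooted tree drawn on the time interval $[0,1]$, with $|\tau|$ labelled leaves at time $1$. We run $\nu$ along $\tau$: two lineages share their history up to and including their branching time, and are conditionally independent afterwards. The multi-overlap is
$$Q_\nu(\tau)=\mathbb E\prod_{l=1}^{|\tau|}m^l .$$

For fixed levels, we identify $\nu$ with its tower of conditional distributions. These towers form a compact convex set, in which mixtures are taken at the root. The functions $\nu\mapsto Q_\nu(\tau)$ are affine and continuous. They determine $\nu$, by the Stone–Weierstrass theorem applied level by level.

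We use three standard properties of the Ruelle cascade $(w_\alpha)$ with parameters $x_1,\dots,x_r$ [10].

**(R1)** We have $\mathcal E(Y)=\mathbb E\log\sum_\alpha w_\alpha e^{Y(\alpha)}$. At the resolution of the levels, $n$ indices sampled from $w$ have the genealogy $\boldsymbol\tau_n$ of the Bolthausen–Sznitman coalescent, run in time $-\log x$. With $j$ blocks, this coalescent jumps at total rate $j-1$, and every merger has positive rate.

**(R2)** Given the genealogy of $n$ replicas, a further replica branches off with density $1/n$ with respect to length. Otherwise it leaves from an existing branch point, of time $x$ and with $d$ children, with probability $(d-1)x/n$. In particular, it creates a new branch point in a time interval $I$ with probability at most $|I|$.

**(R3)** Multiplying $w_\alpha$ by $e^{Y(\alpha)}$ and normalizing preserves the law of the genealogy. Given the genealogy, the fields are run along it under the *tilted* law, whose density on $\mathcal F_s$ is
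$$R_s=\exp\sum_{0<x_j\le s}x_j(\phi_{x_j}-\phi_{x_{j-1}})=\exp\int_0^s(\phi_s-\phi_x)\,dx. \tag{3}$$

By (1), tilting by $Y$ and then by $Y'$ amounts to tilting by $Y+Y'$. By (3), $|\log R_s|\le\sup Y-\inf Y$. Moreover, changing $Y$ uniformly by at most $\eta$ changes $\log R_s$ by at most $2\eta$.

For a constant $\bar Y\ge Y$, (R1) gives the geometrically convergent series
$$\mathcal E(Y)=\bar Y-\sum_{n\ge1}\frac1n\,\mathbb E\prod_{l=1}^n\big(1-e^{Y^l-\bar Y}\big), \tag{4}$$
where the copies $Y^l$ are run along $\boldsymbol\tau_n$.

**Two reductions.** Rounding $x$ down or up to a multiple of $1/n$ in the factor $1/x$ of (2) gives a lower and an upper bound. By the Gibbs variational principle, these are the recursions (1) for the filtrations $\mathcal F_{(\lfloor nx\rfloor+1)/n}$ and $\mathcal F_{\lfloor nx\rfloor/n}$. In the second one, the last step has parameter $1$ and just replaces $m$ by $m_{1-1/n}$.

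The Brownian filtration is continuous, so both bounds converge to the right side of (4). Thus (4) also holds in the Brownian case. The second discretization does not increase the memory, so it suffices to prove Theorem 1 for finite-step $\nu$.

We may also multiply $m$ by an independent uniform sign included in $\mathcal F_0$. This changes neither $\Phi$ nor the memory. The order parameter is then *symmetric*, that is, invariant under $m\to-m$. Its multi-overlaps vanish for odd $|\tau|$, and all couplings can be set to $1$.

**The cavity map.** Consider a finite rooted tree of spins, with a factor $1+\theta\sigma\sigma'$ on each edge. Attach to its vertices independent order parameters $\nu_i$, called *inputs*, which need not be symmetric. An input at the vertex $v$ contributes the factor $1+u_i\sigma_vm_i$, where $u_i=\theta$ unless otherwise stated.

Let $Y$ be the logarithm of the spin average of the product of all factors, and let $V=\mathcal E(Y)$. The *output* is the root magnetization, with the product filtration and the law tilted by $Y$.

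For a single spin, we denote the output by $\mathcal C(\nu_1,\nu_2,\dots)$, and by $\mathcal C\nu$ if there are $k$ inputs equal to $\nu$. Both $\mathcal C$ and $V$ are affine in each input. Since tilts compose, the output of a tree is obtained by iterating $\mathcal C$.

For a product $O$ of spins in $|\tau|$ replicas, let $\langle O\rangle_\tau$ be its mean under the Gibbs measure on pairs $(\alpha,\sigma)$, given the genealogy. By (R3), the multi-overlaps of the output have this form. The next lemma is a quantitative version of the expansions used in [5].

**Lemma 4.** *Single out $j\le4$ inputs, with $|u_i|\le1/10$. Then*
$$\langle O\rangle_\tau=\sum_{d_1,\dots,d_j\ge0}\ \prod_iu_i^{d_i}\int B\,\prod_iQ_{\nu_i}(\tau_i)\,d\lambda_{\tau,d}. \tag{5}$$
*The positive measure $\lambda_{\tau,d}$ depends only on $\tau,d$ and has mass at most $3^{|\tau|}10^{|d|}$, where $|d|=\sum d_i$. Under it, at most $|d|$ replicas are added to $\tau$ by (R2), and $\tau_i$ is a subgenealogy with $d_i$ leaves.*

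*Up to sign, $B$ is the mean of a product of spins, given the enlarged genealogy, in the system without the $j$ inputs. In particular $|B|\le1$.*

*The increment of $V$ due to these inputs has the same expansion, with $\tau$ empty and $d\neq0$.*

*Proof.* Let $W=\prod_{i\le j}(1+u_i\sigma_{v_i}m_i)$ and $n=|\tau|$. Let $\langle\cdot\rangle_0$ be the Gibbs average without these inputs. A function $F$ of $n$ replicas has average
$$\Big\langle F\prod_{l\le n}W^l\Big\rangle_0\big(1+\langle W-1\rangle_0\big)^{-n}.$$
Take $F$ to be $O$ times the indicator that the genealogy agrees with $\tau$ at the resolution of the levels. Expand the last factor, using one new replica for each power of $\langle W-1\rangle_0$, and expand in the $u_i$. Averaging over input $i$ gives $Q_{\nu_i}(\tau_i)$. By (R3), the enlarged genealogy has the law prescribed by (R2).

The absolute coefficients are dominated by those of $(P/(2-P))^n$, where $P=\prod_i(1+u_i)$. At $u_i=1/10$ this is at most $3^n$. For $V$, expand $\log\langle W\rangle_0$ and use the majorant $-\log(2-P)<1$. ∎

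In particular, changing one input from $\nu_1$ to $\nu_1'$ changes $\langle O\rangle_\tau$ by at most
$$\sum_{d\ge1}\theta^d\int|Q_{\nu_1}(\tau_1)-Q_{\nu_1'}(\tau_1)|\,d\lambda_{\tau,d}, \tag{6}$$
and likewise for $V$.

### 3.2 The regularized cavity equation

For symmetric order parameters and their differences, define
$$K(\nu,\nu')=\sum_{n=2,4,\dots}\frac{\theta^n}n\,\mathbb E\big[Q_\nu(\boldsymbol\tau_n)Q_{\nu'}(\boldsymbol\tau_n)\big].$$
For fixed levels, $K$ is positive definite on differences, because every pattern of branching levels has positive probability.

Expanding the logarithm gives $\mathcal E(\log(1+\theta mm'))=-K(\nu,\nu')$. Write $\nu^j$ for $j$ equal inputs. Then
$$\Phi(\nu)=V(\nu^c)+\tfrac c2K(\nu,\nu),\qquad V(\nu^k,\nu')=V(\nu^k)-K(\mathcal C\nu,\nu'),$$
and consequently
$$\frac d{dp}\Phi\big(\nu+p(\nu'-\nu)\big)\Big|_{p=0}=c\,K(\nu-\mathcal C\nu,\nu'-\nu). \tag{7}$$

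From now on, $\nu$ is symmetric and finite-step, with $\Phi(\nu)\le\Phi_*+\varepsilon$.

**Lemma 5.** *There is a symmetric $\mu$, with the same levels as $\nu$, such that*
$$\mu=\frac{\mathcal C\mu+\sqrt\varepsilon\,\nu}{1+\sqrt\varepsilon},\qquad\Phi(\mu)\le\Phi_*+\varepsilon,\qquad K(\mu-\nu,\mu-\nu)\le\sqrt\varepsilon. \tag{8}$$

*Proof.* Minimize $\Phi(\mu)+\frac c2\sqrt\varepsilon\,K(\mu-\nu,\mu-\nu)$ over the compact convex set of such $\mu$. Comparison with $\nu$ gives the two inequalities.

Let $\mu'$ be the right side of the first formula in (8). By (7), the derivative of the minimized function toward $\mu'$ is $-c(1+\sqrt\varepsilon)K(\mu-\mu',\mu-\mu')$. It cannot be negative, so $\mu=\mu'$. ∎

### 3.3 The comparison with the SK model

For a probability measure $\zeta$ on $[0,1]$, let $U_\zeta$ solve
$$\partial_sU+\tfrac{b_*^2}2\big(U''+\zeta([0,s])\,U'^2\big)=0,\qquad U(1,h)=\log\cosh h,$$
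and put $\mathcal P(\zeta)=U_\zeta(0,0)-\frac{b_*^2}2\int_0^1s\,\zeta([0,s])\,ds$. We use the following results.

- The function $U_\zeta$ is even and convex in $h$, with $|U'_\zeta|\le1$ and bounded higher $h$-derivatives. It depends continuously on $\zeta$, from the weak to the uniform topology [11].
- The functional $\mathcal P$ has a unique minimizer $\zeta_*$ [12].
- For $b_*>1$, the support of $\zeta_*$ is an interval $[0,q_*]$ with $q_*>0$, and $\zeta_*$ has no atom in $[0,q_*)$ [3, Theorem 1.1].

We also need
$$\gamma:=-U_{\zeta_*}''''(0,0)>0 .$$
To see this, note that $v=-U_{\zeta_*}'''$ vanishes at $h=0$, has $v(1,h)>0$ for $h>0$, and solves
$$\partial_sv+\tfrac{b_*^2}2\big(v''+2\zeta_*([0,s])U'v'+6\zeta_*([0,s])U''v\big)=0 .$$
On $h>0$ the drift lies in $[0,b_*^2]$ and the potential is nonnegative. A Brownian motion started at a small $h>0$ stays positive and ends in $[1,2]$ with probability at least $h/C$. The Feynman–Kac formula therefore gives $v(0,h)\ge h/C$, so $\gamma>0$.

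We now use the usual large-connectivity comparison [13]. Add a factor $e^{h\sigma}$ at the central spin, and call the resulting free energy $V_h$. A symmetric input $\nu'$ with overlap function $q$ contributes
$$-\tfrac{\theta^2}2\,\mathbb E\langle\sigma^1\sigma^2q(t_{12})\rangle+O(\theta^4),$$
where $t_{12}$ is the branching time. By Gaussian integration by parts, the factor $\exp(\theta\sigma g-\theta^2q(1)/2)$ contributes the same, if $g$ is a hierarchical Gaussian field with covariance $q(t_{12})$.

Replace the inputs one at a time, and let $\zeta$ be the image of Lebesgue measure under $q$. As $c\to\infty$ and $b\to b_*$, uniformly in $\nu'$, $h$ and $c-4\le j\le c$,
$$V_h(\nu'^{\,j})=U_\zeta(0,h)-\tfrac{b_*^2}2+o(1),\qquad\Phi(\nu')=\mathcal P(\zeta)-\tfrac{b_*^2}4+o(1). \tag{9}$$
The second formula uses $\frac c2K(\nu',\nu')=\frac{b_*^2}4\int q^2+o(1)$.

Every finitely supported $\zeta$ occurs: reveal a uniform sign by time $x$ with probability $q(x)$. Hence the measure $\zeta$ of $\mu$ is arbitrarily close to $\zeta_*$ when $1/c$, $|b-b_*|$ and $\varepsilon$ are small.

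From now on, $q$ is the overlap function of $\mu$. The quantile function of $\zeta_*$ is continuous and strictly increasing near $0$. For every sufficiently small $x_*\in(0,1/6)$ there is therefore $q_0=q_0(b_*,x_*)>0$ such that, in this regime,
$$q(x_*)\ge q_0,\qquad q(2x_*)-q(x_*)\ge q_0,\qquad q(4x_*)-q(3x_*)\ge q_0. \tag{10}$$
We fix $x_*$ in Lemma 7, depending only on $b_*$, before choosing $c$.

## 4 The continuous behavior of the regularized order parameter

In the first subsection, we show that $q$ is Hölder continuous down to the scale $\sqrt\varepsilon$. In the second, we control the increments and the local covariance of the conditional multi-overlaps. In the last, we show that this covariance has arbitrarily large rank.

### 4.1 The continuity of the overlap

For a difference $\delta\mu$ of order parameters, let $\|\delta\mu\|=\sup_\tau4^{-|\tau|}|Q_{\delta\mu}(\tau)|$.

**Lemma 6.** *Let $\Delta=q(t')-q(t)$, and let $\tau^\flat$ be $\tau$ with all branching times in $[t,t']$ moved to $t$. Then*
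$$|Q_\mu(\tau)-Q_\mu(\tau^\flat)|\le C4^{|\tau|}(\Delta+\sqrt\varepsilon).$$

*Proof.* By right-continuity, it suffices to treat half-open intervals $[t,t')$, with $\Delta=q(t'-)-q(t)$. Let $\mu^\flat$ be $\mu$ with its filtration frozen at $\mathcal F_t$ on this interval. Then $Q_{\mu^\flat}(\tau)=Q_\mu(\tau^\flat)$ and $Q_{\mathcal C\mu^\flat}(\tau)=Q_{\mathcal C\mu^\flat}(\tau^\flat)$. By (8),
$$\|\mu-\mu^\flat\|\le4\sqrt\varepsilon+2\|\mathcal C\mu-\mathcal C\mu^\flat\|.$$
By (6) and symmetry,
$$\|\mathcal C\mu-\mathcal C\mu^\flat\|\le k(10\theta)^2\Delta+k\sum_{d\ge4}(40\theta)^d\|\mu-\mu^\flat\|\le C\Delta+C\theta^2\|\mu-\mu^\flat\|.$$
The last term is absorbed for large $c$. ∎

In the SK model, gaps in the overlap support are excluded through the third derivative of the self-consistency function [3, 14]. Here the corresponding quantity is the fourth derivative of $\Phi$ along a mixture.

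**Lemma 7.** *If $x_*$ is small enough, then*
$$q(t+\eta)-q(t)\le C'\eta^{1/4}\qquad\text{for }t\in[x_*,3x_*]\text{ and }\sqrt\varepsilon\le\eta\le a.$$

*Proof.* Let $I=[t-\eta,t+2\eta)\subset[x_*/2,4x_*]$. For $s\in I$, let $\mu^s$ be $\mu$ with its filtration replaced on $I$ by the constant $\mathcal F_s$. Then $Q_{\mu^s}(\tau)=Q_\mu(\tau^s)$, where $\tau^s$ has all its branching times in $I$ moved to $s$.

*The endpoints.* By (R1), $\boldsymbol\tau_n$ has one branching time in $I$ with probability $O(n\eta)$, and more than one with probability $O(n^2\eta^2)$. In the first case, given the rest of the genealogy, this time has density proportional to $x^j$ with $0\le j\le n$. Its law is thus within $O(n\eta)$ of the uniform law on $I$, in total variation. The series (4) gives
$$\frac1{|I|}\int_I\Phi(\mu^s)\,ds\le\Phi(\mu)+C'\eta^2\le\Phi_*+C'\eta^2 .$$
The integrand is at least $\Phi_*$. Hence there are $s\le t$ and $s'\ge t+\eta$ in $I$ at which it is at most $\Phi_*+C'\eta^2$. Put
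$$\Delta=q(s')-q(s),\qquad\delta\mu=\mu^{s'}-\mu^s,\qquad\mu_p=\mu^s+p\,\delta\mu,\qquad F(p)=\Phi(\mu_p).$$
We may assume $\Delta\ge\sqrt\varepsilon$, so that $\|\delta\mu\|\le C\Delta$ by Lemma 6. Note that $Q_{\delta\mu}(\tau)=0$ unless $\tau$ branches in $I$.

*The first derivative.* Apply (6) to the genealogy $\tau^s$, changing the inputs from $\mu$ to $\mu^s$. The integrand vanishes unless an added replica creates a new branch point in $I$. By (R2) and (8),
$$|Q_{\mu^s}(\tau)-Q_{\mathcal C\mu^s}(\tau)|\le2\sqrt\varepsilon+|Q_{\mathcal C\mu}(\tau^s)-Q_{\mathcal C\mu^s}(\tau^s)|\le C'3^{|\tau|}\eta .$$
Since $\boldsymbol\tau_n$ branches in $I$ with probability at most $3n\eta$, (7) gives $|F'(0)|\le C'\eta^2$. The same holds for $F'(1)$.

*The fourth derivative.* The edge term is quadratic in $p$. Expand four inputs of the vertex term by Lemma 4. Only even $d_i\ge2$ contribute, and the genealogy must branch in $I$. Therefore
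$$F''''(p)=c(c-1)(c-2)(c-3)\,\theta^8\Delta^4\big(\Lambda+O(\theta^2\eta)\big), \tag{11}$$
with an error constant independent of $c$. Here
$$\Lambda=\int B\prod_{i\le4}\mathbf 1\{\tau_i\text{ branches in }I\}\,d\lambda_{\emptyset,(2,2,2,2)}$$
depends only on $I$ and on the other $c-4$ inputs $\mu_p$.

We compute $\Lambda$ with four test inputs. They are uniform signs $\varsigma_i$, with a small coupling $u$. A sign is revealed at the left end of $I$ if $i$ belongs to a set $E\subset\{1,2,3,4\}$, and at the right end otherwise. By Lemma 4, $\Lambda$ is the coefficient of $u^8$ in $\sum_E(-1)^{|E|}V_E$, where $V_E$ is the corresponding free energy.

Let $m'$ be the output of the other $c-4$ inputs. Let $\psi(h)$ be the value at time $t+2\eta$ of the recursion (1) for $\log(\cosh h+m'\sinh h)$. Then $\psi(0)=0$. The derivatives of $\psi$ are averaged cumulants of a spin, so they have universal bounds. Up to a term independent of $E$,
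$$V_E=\mathcal E(\psi(H)),\qquad H=\operatorname{atanh}(u)\sum_i\varsigma_i .$$
Only levels below $\bar x=5x_*$ remain in this recursion. Dividing them by $\bar x$ and using (R1), we obtain the Taylor expansion
$$\mathcal E(\psi(H))=\bar x^{-1}\,\mathbb E\log\langle e^{\bar x\psi(H)}\rangle=\sum_{n\le8}\frac{\bar x^{n-1}}{n!}\,\mathbb E\,\kappa_n(\psi(H))+O(u^9), \tag{12}$$
where $\kappa_n$ is the $n$th cumulant under the rescaled cascade.

The term $n=1$ does not depend on $E$. The other terms depend on $E$ only through genealogies that branch in $I/\bar x$, which have probability $O(\eta/\bar x)$. The terms $n\ge3$ therefore contribute $O(x_*\eta)$ to $\Lambda$, with a universal constant.

Let $\mathcal G$ be the $\sigma$-algebra of $m'$ on $I$. The part of the term $n=2$ that depends on $E$ is
$$-\tfrac{|I|}2\,\mathbb E\big(\mathbb E[\psi(H)|\mathcal G,(\varsigma_i)_{i\in E}]\big)^2 .$$
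By Parseval's identity, its alternating sum is
$$-\tfrac{|I|}2\,\mathbb E\big(\mathbb E[\psi(H)\varsigma_1\varsigma_2\varsigma_3\varsigma_4|\mathcal G]\big)^2=-\tfrac{3\eta}2\,u^8\,\mathbb E\big(\mathbb E[\psi''''(0)|\mathcal G]\big)^2+o(u^8).$$
Thus $\Lambda\le-\frac{3\eta}2(\mathbb E\psi''''(0))^2+Cx_*\eta$.

The expansion (12), with a deterministic $h$ in place of $H$, also gives
$$\mathbb E\psi''''(0)=\partial_h^4V_h(\mu_p^{c-4})\big|_{h=0}+O(x_*).$$
The overlap functions of $\mu_p$ and $\mu$ differ only on $I$. By (9) and the uniform bound on fifth derivatives, the derivative on the right is arbitrarily close to $-\gamma$. For small $x_*$ we obtain $\Lambda\le-\gamma^2\eta$. For large $c$, (11) then gives $F''''\le-a\eta\Delta^4$ on $[0,1]$.

*Conclusion.* By Hermite interpolation, for some $p\in[0,1]$,
$$\Phi_*\le F(\tfrac12)=\frac{F(0)+F(1)}2+\frac{F'(0)-F'(1)}8+\frac{F''''(p)}{384}\le\Phi_*+C'\eta^2-a\eta\Delta^4 .$$
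Hence $\Delta^4\le C'\eta$. ∎

### 4.2 The local covariance

The *state* $\xi_s$ is the tower of conditional distributions given $\mathcal F_s$. We regard it as an order parameter whose filtration is trivial up to time $s$, and put $f_\tau(s)=Q_{\xi_s}(\tau)$. By (1) and (3), the state of $\mathcal C\mu$ is $\mathcal C(\xi_s^1,\dots,\xi_s^k)$, and the corresponding $\phi_s$ is $V(\xi_s^1,\dots,\xi_s^k)$.

For $I=[t,t']$, put $\Delta_I=q(t')-q(t)$. Each term of $\mathbb E(f_\tau(t')-f_\tau(t))^2$ is a multi-overlap with $2|\tau|$ leaves. Their genealogies coincide once the times in $I$ are moved to $t$. By Lemma 6,
$$\|f_\tau(t')-f_\tau(t)\|_2\le C4^{|\tau|}(\Delta_I+\sqrt\varepsilon)^{1/2}. \tag{13}$$

We call $I$ *admissible* if $\Delta_I\ge\varepsilon^{1/10}$. Let a tilde denote a second lineage that branches off at time $t$, and define
$$\nabla f_\tau=f_\tau(t')-\tilde f_\tau(t'),\qquad\Gamma_I(\tau,\tau')=\frac{\mathbb E[\nabla f_\tau\nabla f_{\tau'}|\mathcal F_t]}{2\Delta_I}=\frac{\mathrm{Cov}(f_\tau(t'),f_{\tau'}(t')|\mathcal F_t)}{\Delta_I}.$$

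Under $\mathcal C\mu$, the two lineages have density $R_{t'}\tilde R_{t'}/R_t\le C'$ with respect to independent inputs. Removing one or two inputs from $Y$ changes this density by a factor $1+O(\theta)$, uniformly in $c$. After the removal, those inputs have law $\mu$ and are independent of the rest. We refer to this as the *removal estimate*.

**Lemma 8.** *If $I$ is admissible, then under $\mu$ we have $\|\nabla f_\tau\|_8\le C'4^{|\tau|}\Delta_I^{1/2}$.*

*Proof.* Let $\mathcal N_p=\sup_\tau4^{-|\tau|}\|\nabla f_\tau\|_p$, which is finite. By (13), $\mathcal N_2\le C\Delta_I^{1/2}$. Under $\mathcal C\mu$, (6) gives
$$|\nabla f_\tau|\le\sum_{i\le k}Z_i,\qquad Z_i=\sum_{d\ge1}\theta^d\int|\nabla f^i_{\tau_1}|\,d\lambda_{\tau,d}.$$
Here $Z_i$ depends only on input $i$, and $\|Z_i\|_p\le50\,\theta\,3^{|\tau|}\mathcal N_p$ before tilting.

Expand $(\sum_i Z_i)^p$. Use the removal estimate for the pure powers, and the bound $C'$ on the density for the mixed terms. With (8), this gives
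$$\mathcal N_p^p\le2k(50\theta)^p\mathcal N_p^p+C'\mathcal N_{p-1}^p+2^p\sqrt\varepsilon .$$
For $3\le p\le8$ and large $c$, the first coefficient is at most $1/2$. Since $\sqrt\varepsilon\le\Delta_I^5$, the claim follows by induction on $p$. ∎

**Lemma 9.** *If $I=[t,t']\subset I'=[t,t'']$ and $I$ is admissible, then under $\mu$*
$$\|\Gamma_I(\tau,\tau')-\Gamma_{I'}(\tau,\tau')\|_2\le C'4^{|\tau|+|\tau'|}\Delta_{I'}^{1/8}.$$

*Proof.* Write $n=|\tau|$ and $n'=|\tau'|$. Let $\rho<\infty$ be the supremum over $\tau,\tau'$ of $4^{-n-n'}$ times the left side.

*Linearization.* Under $\mathcal C\mu$, changing one input at a time gives
$$\nabla f_\tau=\sum_i\sum_{d\ge1}\theta^d\int B^i\,\nabla f^i_{\tau_1}\,d\lambda_{\tau,d},$$
where $B^i$ depends on the other inputs at time $t'$. Let $B_t^i$ be its value when these are in their states at time $t$.

By (6) and (13), $\|B^i-B^i_t\|_2\le C'3^{n+d}\Delta_I^{1/2}$. The difference is bounded by $2$, so its $L^8$ norm is at most $C'3^{(n+d)/4}\Delta_I^{1/8}$. Since $3^{5/4}<4$, Lemma 8 shows that replacing every $B^i$ by $B_t^i$ changes $\nabla f_\tau$ by at most $C'4^n\Delta_I^{5/8}$ in $L^4$.

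Similarly, (6) and (13) give $\|\phi_{t'}-\phi_x\|_2\le C'\Delta_I^{1/2}$ for $x\in I$. By (3), the conditional density $R_{t'}\tilde R_{t'}/R_t^2$ is then within $C'\Delta_I^{1/4}$ of $1$ in $L^4$.

Without this density, the increments of different inputs are conditionally independent and centered. Hölder's inequality therefore gives
$$\Gamma_I(\tau,\tau')=\sum_i\sum_{d,d'\ge1}\theta^{d+d'}\iint B^i_tB'^{\,i}_t\,\Gamma^i_I(\tau_1,\tau_1')\,d\lambda_{\tau,d}\,d\lambda_{\tau',d'}+\text{error}, \tag{14}$$
with an error of $L^2$ norm at most $C'4^{n+n'}\Delta_I^{1/8}$. The same formula holds for $I'$, with the same coefficients.

*Contraction.* Subtract the two formulas. By the removal estimate, the terms with $d+d'\ge3$ have total norm at most $Ck\theta^33^{n+n'}\rho$. The remaining terms are
$$\theta^2\sum_iA_iA_i'Y_i,\qquad Y_i=\Gamma^i_I(\bullet,\bullet)-\Gamma^i_{I'}(\bullet,\bullet).$$
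Here $\bullet$ is the genealogy with one leaf, and $A_i,A_i'$ are the coefficients with $d=1$ in (5) for $\tau,\tau'$. We have $|A_i|\le10\cdot3^n$. Under $\mu$, $\|Y_i\|_2\le16\rho$ and $\mathbb EY_i=0$, since $\mathbb E\,\Gamma_I(\bullet,\bullet)=1$ for every $I$.

For $i\ne j$, Lemma 4 with two inputs shows that deleting input $j$ changes $A_i$ by at most $C\theta3^n$. Delete both inputs $i,j$ from the coefficients and from the density. The expectation of $A_iA_i'Y_iA_jA_j'Y_j$ then vanishes. Before the deletion, it was thus at most $C\theta\,9^{n+n'}\rho^2$ in absolute value. It follows that
$$\Big\|\theta^2\sum_iA_iA_i'Y_i\Big\|_2\le C\theta^2(k+k^2\theta)^{1/2}3^{n+n'}\rho\le C\sqrt\theta\,3^{n+n'}\rho .$$

Finally, the component $\nu$ in (8) adds at most $C\sqrt\varepsilon/\Delta_I^2\le C\Delta_I^3$ to the squared norm. Thus $\rho\le C\sqrt\theta\,\rho+C'\Delta_{I'}^{1/8}$, and the first term is absorbed for large $c$. ∎

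### 4.3 The rank of the local covariance

For $y\in[4x_*,5x_*]$ and an integer $n_*$, consider the martingale
$$M_s=\big(\mathbb E[m_y^n|\mathcal F_s]\big)_{1\le n\le n_*},\qquad s\le y.$$
Its coordinates are the $f_\tau(s)$ for stars branching at time $y$. Let $\Sigma_I=\mathrm{Cov}(M_{t'}|\mathcal F_t)/\Delta_I$, and let $\mathrm{eig}_D$ denote the $D$th largest eigenvalue. In the next lemma, the required size of $c$ does not depend on $D$.

**Lemma 10.** *For every $D$ there are $n_*$ and $a_0>0$ such that*
$$\mathbb P_\mu(\mathrm{eig}_D\,\Sigma_I\ge a_0)\ge a_0$$
*for all $y\in[4x_*,5x_*]$ and all admissible $I=[t,t']\subset[x_*,3x_*]$ with $\Delta_I\le a_0$.*

*Proof.* By (8), $\mu\ge\frac12\mathcal C\mu$ as measures. Consider a fixed tree in which each spin has $k$ children, spins or inputs, and all inputs have law $\mu$. By iteration, $\mu$ dominates a positive multiple of its output. The tilt is also bounded below. We may therefore prescribe events of positive probability for the input states, at a cost depending only on the tree.

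*Step 1: nearly deterministic states.* Say that a state is $\varrho$-close to $z$ if $\mathbb E|m-z|\le\varrho$ under it. Let $m_+$ be the unique positive fixed point of $z\mapsto\tanh(k\operatorname{atanh}\theta z)$. We claim that $\xi_t$ is $\varrho$-close to $m_+$ with probability at least $a(\varrho)>0$, and likewise for $0$.

By (10) and symmetry, $m_t\ge\sqrt{q_0/2}$ with probability at least $q_0/4$. Take $k$ such states as inputs. By Hoeffding's inequality, the output has $m<1/2$ with untilted probability at most $e^{-k/C}$. The tilt is at most $e^{C\sqrt k}$, so for large $c$ the tilted probability is at most $3^{-8}$.

Suppose now that all $k$ inputs have $\mathbb P(m<1/2)\le p\le3^{-8}$. The output can be below $1/2$ only if at least $k/4$ inputs are. This has tilted probability at most $e^{C\sqrt k}2^kp^{k/4}\le p^2$. Iteration makes $p$ arbitrarily small.

A fixed number of further iterations maps all of $[1/2,1]$ as close to $m_+$ as desired. This proves the claim for $m_+$, and by symmetry for $-m_+$. For even $k$, opposite inputs $\pm m_+$ produce $0$. For odd $k$, opposite pairs together with one input $z$ produce $\theta z$, and we iterate.

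*Step 2: a tree with a nondegenerate response.* Take a path of spins $v_1,\dots,v_D$, rooted at $v_1$. Attach to each $v_i$:

- one input equal to $m_+$;
- a path of $\ell$ edges, ending in a *probe* input;
- a path of $\ell'$ edges, ending in a *noise* input.

Fill all remaining places with inputs equal to $0$. In this *ideal tree*, probes and noise inputs act directly on $v_i$, with couplings $u=\theta^\ell$ and $u'=\theta^{\ell'}$.

First replace the noise inputs by deterministic factors $1+z_i\sigma_{v_i}$. In the absence of probes, let $h_i$ be the cavity field at $v_i$, in units of $1/\beta$. Let $\chi_j(z)$ be the derivative of the root magnetization with respect to a field at $v_j$. With $\hat u(h)=\operatorname{atanh}(\theta\tanh h)$,
$$\chi_j=\operatorname{sech}^2(h_1)\prod_{i=2}^j\hat u'(h_i),\qquad\hat u'(h)=\frac\theta{1+(1-\theta^2)\sinh^2h}.$$
At $z=0$, all $h_i$ are positive. The maps $z\mapsto h$ and $h\mapsto\chi$ then have triangular Jacobians with nonzero diagonals. Hence $\partial\chi/\partial z$ is invertible. Moreover $\chi_1>\dots>\chi_D>0$.

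Now give the probes arbitrary states, and let $\pi_j$ be the law of $m_y$ in probe $j$. The following estimates hold together with their first $z$-derivatives, uniformly in these states. The logarithm of the partition function is a deterministic function of $z$ plus $O(u)$. A derivative of $\phi_x$ is a weighted conditional average of the derivative of $Y$, so the tilt (3) is $1+O(u)$.

The variable $m_y$ of the output therefore equals a deterministic function of $z$ plus $u\sum_j\chi_j(z)m^j_y+O(u^2)$. For $n\ge2$, its $n$th cumulant is
$$u^n\Big(\sum_j\chi_j(z)^n\kappa_n(\pi_j)+O(u)\Big). \tag{15}$$

A nondegenerate law $\pi$ on $[-1,1]$ has infinitely many nonzero cumulants. Otherwise its logarithmic moment generating function would be a polynomial of at most linear growth. Choose $D$ indices $n\ge2$ with $\kappa_n(\pi)\ne0$. Up to row factors, the matrix $(n\chi_j^{n-1}\kappa_n(\pi))_{n,j}$ is a generalized Vandermonde matrix, so it is invertible. The matrix $(n\chi_j^{n-1}\kappa_n(\pi_j))_{n,j}$ is then uniformly invertible when all $\pi_j$ lie in a small neighborhood of $\pi$.

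The laws of variance at least $q_0/2$ form a compact set, so finitely many such neighborhoods cover it. This fixes $n_*$. By (10), $\mathbb E\,\mathrm{Var}(m_y|\mathcal F_t)\ge q_0$. One of these neighborhoods, $\mathcal U$, therefore contains $\mathrm{Law}(m_y|\mathcal F_t)$ with probability at least $a$.

Let $G$ be the $n_*\times D$ Jacobian, at $z=0$, of the output moments $(\mathbb E\,m_y^n)_{n\le n_*}$. Cumulants are polynomials in the moments. Fixing $u$ small enough in (15), we conclude that the least singular value of $G$ is at least a constant $a_1>0$ whenever all $\pi_j\in\mathcal U$.

*Step 3: restoring the noise.* Give all inputs the law $\mu$, without tilt, and write $\Delta=\Delta_I$. Let $\mathcal A\in\mathcal F_t$ be the product event on which:

- each deterministic input of the ideal tree is replaced by a state $\varrho$-close to its value;
- each probe has $\mathrm{Law}(m_y|\mathcal F_t)\in\mathcal U$;
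- each noise input has $\mathrm{Var}(m_{t'}|\mathcal F_t)\ge\Delta/2$.

The last condition has probability at least $a$, by Lemma 8 and the Paley–Zygmund inequality. Thus $\mathbb P(\mathcal A)$ is bounded below once $u'$ and $\varrho$ are fixed.

The output vector $M_{t'}$ is a function of the input states at time $t'$. Let $M^{(i)}$ be its untilted conditional mean, given $\mathcal F_t$ and the state of noise input $i$ at time $t'$. By Lemma 4, each coordinate of $M^{(i)}$ has the form
$$\sum_d\theta^d\int\mathbb E[B|\mathcal F_t]\,f^i_{\tau_1}(t')\,d\lambda_{\tau,d}.$$
Replace $\mathbb E[B|\mathcal F_t]$ by the value of $B$ in the ideal tree, with the probes and the other noise inputs in their states at time $t$. By multilinearity, (6) and (13), this changes it by at most $C'3^d(\varrho+\sqrt\Delta)$ in $L^2(\mathbb P(\cdot|\mathcal A))$. The change is independent of input $i$.

After the replacement, we are in the ideal tree, where Lemma 4 applies with the coupling $u'$. Its first-order coefficient is the column $G_i$, up to $O(u')$ from the other noise inputs. We obtain
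$$M^{(i)}=(\mathcal F_t\text{-measurable term})+u'\,m^i_{t'}\,\big(G_i+O(u')\big)+E_i .$$
The conditional standard deviation of $E_i$ has $L^2(\mathbb P(\cdot|\mathcal A))$ norm at most
$$\big(C_1u'^2+C_2(\varrho+\sqrt\Delta)\big)\sqrt\Delta .$$
Here $C_1$ does not depend on $u'$ or $\varrho$, and $C_2$ does not depend on $\varrho$.

Choose $u'$ small, then $\varrho$, then $\Delta$. By Markov's inequality, on at least half of $\mathcal A$ all these standard deviations are below $u'a_1\sqrt\Delta/(10\sqrt D)$.

For a unit vector $e$ in the column space of $G$, some $i$ satisfies $|e\cdot G_i|\ge a_1/\sqrt D$. On that half of $\mathcal A$, it follows that
$$\mathrm{Var}(e\cdot M_{t'}|\mathcal F_t)\ge\mathrm{Var}(e\cdot M^{(i)}|\mathcal F_t)\ge a\Delta .$$
The column space has dimension $D$. Restoring the tilt reduces probabilities and conditional variances by at most a constant factor. Since $\mu$ dominates a positive multiple of the output, the lemma follows. ∎

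## 5 The memory bound

The previous estimates concern $\mu$, whose memory may be much larger than that of $\nu$. In the first subsection, we give a lemma that transfers them to $\nu$, and a lemma that counts the values of a martingale. In the second, we prove Theorem 1.

### 5.1 The transfer and counting lemmas

**Lemma 11.** *Let $0<w\le x_*$. Let $s_1<\dots<s_l$ be independent random times in $[x_*,5x_*]$, more than $w$ apart. Suppose that each falls in any interval of length $w$ with probability at most $p$. Let $\tau$ have a fixed shape, with $n$ leaves and $v$ branch points, each placed at a prescribed $s_i$. Then*
$$\mathbb E|Q_\nu(\tau)-Q_\mu(\tau)|\le C'_n\big(\sqrt p+w^{-v/2}\varepsilon^{1/4}\big).$$

*Proof.* Delay the branch points, one at a time, by independent uniform amounts in $[0,w]$. Moving a branch point from $s_i$ changes either multi-overlap by at most $\sum\|f(s_i+w)-f(s_i)\|_2$. The sum runs over the martingales $f$ associated with the subtrees above that point.

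These martingales are bounded by $1$ and do not depend on $s_i$. By orthogonality of increments, the mean over $s_i$ of each squared norm is at most $p$.

By (R1), the delayed genealogy has density at most $C_n'w^{-v}$ with respect to the law of $\boldsymbol\tau_n$. The Cauchy–Schwarz inequality and (8) give the second term. For odd $n$, both multi-overlaps vanish. ∎

The next argument is a variant of the discrete Alexandrov–Bakelman–Pucci method [15].

**Lemma 12.** *Let $X_0,\dots,X_T$ be a martingale in $[-1,1]^D$ for a filtration $(\mathcal G_j)$. Let $P$ be a set of $n$ points with $\mathbb E\,\mathrm{dist}(X_j,P)\le\rho$ for all $j$. Then*
$$\sum_{j<T}\mathbb E\min_{|e|=1}\mathbb E\big[\,|e\cdot(X_{j+1}-X_j)|\ \big|\,\mathcal G_j\big]\le4n^{1/D}(\sqrt D+T\rho).$$

*Proof.* By semi-discrete optimal transport [16], there are numbers $(c_p)_{p\in P}$ with the following property. The cells $K_p$ of the unit ball, on which $z\cdot p-c_p$ is maximal over $p$, all have the same volume. Define
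$$\Psi(x)=\max_{|z|\le1}\Big(z\cdot x-\max_{p\in P}(z\cdot p-c_p)\Big).$$
This function is $1$-Lipschitz, and $\Psi(p)=c_p$. Also $\Psi(p+Z)\ge\Psi(p)+z\cdot Z$ for $z\in K_p$. By volume, each $K_p$ contains points $z,z'$ with $|z-z'|\ge n^{-1/D}$.

Take $p$ nearest to $X_j$, and $Z=X_{j+1}-X_j$. Then
$$\Psi(X_{j+1})-\Psi(X_j)\ge\max(z\cdot Z,z'\cdot Z)-2\,\mathrm{dist}(X_j,P).$$
Since $Z$ is conditionally centered, the maximum has conditional mean $\frac12\mathbb E[|(z-z')\cdot Z|\,|\mathcal G_j]$. Sum over $j$, and use $\Psi(X_T)-\Psi(X_0)\le2\sqrt D$. ∎

### 5.2 The proof of Theorem 1

Fix $D$, take $n_*,a_0$ from Lemma 10, and put $\delta=\varepsilon^{1/200}$. The exponent $1/200$ does not depend on $D$. Let $\eta_0$ be a small constant with $x_*/\eta_0$ an integer. Below, $o(1)$ refers to $\varepsilon\to0$.

**The choice of times.** By (10), $q$ increases by at least $q_0\eta_0$ on some interval $[\bar t_0,\bar t_0+\eta_0]\subset[x_*,2x_*]$. By Lemma 7, its jumps there are $O(\varepsilon^{1/8})=o(\delta)$. We can therefore choose $\bar t_0<\dots<\bar t_T$ in this interval with
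$$2\delta\le q(\bar t_{j+1})-q(\bar t_j)\le3\delta,\qquad T=\lfloor q_0\eta_0/6\delta\rfloor .$$
Lemma 7 also gives $\bar t_{j+1}-\bar t_j\ge a\delta^4$.

Choose independently and uniformly
$$t_i\in[\bar t_i,\bar t_i+\delta^5]\ \ (0\le i\le T),\qquad t''\in[\bar t_0+2\eta_0,\bar t_0+3\eta_0],\qquad y\in[4x_*,5x_*],$$
and an index $j\in\{0,\dots,T-1\}$. Put $I=[t_j,t_{j+1}]$ and $I'=[t_j,t'']$. For small $\varepsilon$,
$$\delta\le\Delta_I\le4\delta,\qquad q_0\eta_0/3\le\Delta_{I'}\le C'\eta_0^{1/4},$$
so both intervals are admissible. Expectations now include these random choices. For $\eta_0$ small enough, Lemmas 8, 9 and 10 give, under $\mu$,
$$\delta^{-2}\,\mathbb E|M_{t_{j+1}}-M_{t_j}|^4\le C',\qquad\mathbb E\|\Sigma_I-\Sigma_{I'}\|_{\rm HS}^2\le\frac{a_0^3}{64},\qquad\mathbb P(\mathrm{eig}_D\,\Sigma_{I'}\ge a_0)\ge a_0. \tag{16}$$

**The transfer to $\nu$.** Define the same quantities for $\nu$, keeping the normalizations $\Delta_I,\Delta_{I'}$ of $\mu$.

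The first two expressions in (16) are combinations of multi-overlaps, with coefficients $O(\delta^{-2})$. Each genealogy has at most $4n_*$ leaves and at most seven branch points: one at $t_j$, two at $t_{j+1}$ or $t''$, and four at $y$. Given $j$, apply Lemma 11 with $w=\delta^{11}$ and $p=\delta^6$. The values for $\mu$ and $\nu$ differ by at most
$$C'\delta^{-2}\big(\delta^3+\delta^{-77/2}\delta^{50}\big)=o(1).$$

The mean of a fixed polynomial in $\Sigma_{I'}$ is a combination of multi-overlaps with bounded coefficients. It involves only the times $t_j,t'',y$. For fixed small $w$, Lemma 7 shows that $t_j$, with $j$ random, falls in an interval of length $w$ with probability at most $C'w^{1/4}$.

Apply Lemma 11, letting first $\varepsilon\to0$ and then $w\to0$. All moments of $\Sigma_{I'}$ under $\mu$ and $\nu$ differ by $o(1)$. These matrices lie in a fixed compact set, so polynomial approximation gives
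$$\mathbb P_\nu(\mathrm{eig}_D\,\Sigma_{I'}\ge a_0/2)\ge a_0-o(1).$$
By the inequalities of Markov and Weyl, with $\nu$-probability at least $a_0/3$ we have both
$$\mathrm{eig}_D\,\Sigma_I\ge a_0/4,\qquad\mathbb E\big[|M_{t_{j+1}}-M_{t_j}|^4\big|\mathcal F_{t_j}\big]\le C'\delta^2. \tag{17}$$

**The count.** On the event (17), some principal $D\times D$ submatrix of $\Sigma_I$ has least eigenvalue at least $\frac{a_0}4\binom{n_*}D^{-1}$. This follows from the Cauchy–Binet formula, applied to the top $D$ eigenvectors.

We pass to first moments by $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$. By averaging, there are deterministic times and a fixed set of $D$ coordinates such that the corresponding projection $X_j$ of $M_{t_j}$ satisfies, under $\nu$,
$$\sum_{j<T}\mathbb E\min_{|e|=1}\mathbb E\big[\,|e\cdot(X_{j+1}-X_j)|\ \big|\,\mathcal F_{t_j}\big]\ge aT\sqrt\delta\ge a\,\delta^{-1/2}.$$

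Let $S=S_\nu(\varepsilon)$. Moments are Lipschitz in $W_1$. Given $\mathcal F_0$, each $X_j$ is therefore within mean distance $C'\varepsilon$ of a common set of at most $(T+1)S$ points. Lemma 12, applied conditionally on $\mathcal F_0$, gives
$$a\,\delta^{-1/2}\le C'(S/\delta)^{1/D}.$$
Hence
$$S_\nu(\varepsilon)\ge a\,\varepsilon^{-(D-2)/400}.$$
Taking $D>400A+2$ proves Theorem 1. ∎

## 6 Summary and conclusion

In this paper, we have bounded how far the path-dependent order parameter of [8] can be simplified. In the glassy phase at large fixed connectivity, no order parameter with memory polynomial in $1/\varepsilon$ reaches accuracy $\varepsilon$. In particular, additive fields have a strictly positive error, however many RSB steps are used. Finite-dimensional Markov descriptions do approach the optimum, but the constant $L$ of Corollary 2 must then grow faster than every power of $1/\varepsilon$.

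Large connectivity is used in the contraction estimates and in the comparison with the SK model. We have no proof for small connectivities, such as $c=3$.

The exact growth of the memory also remains open. Covering the set of all laws on $[-1,1]$ gives $S_\nu(\varepsilon)\le e^{C/\varepsilon}$, so the optimal memory lies between superpolynomial and exponential.

## Appendix A. The single Gaussian process

In this appendix, we prove Proposition 3. By Section 3.1, no Brownian order parameter has a value below $\Phi_*$.

Conversely, write a finite-step order parameter as $m=H(W^{(0)},\dots,W^{(r)})$, with independent uniform variables $W^{(j)}\in\mathbb R/\mathbb Z$ revealed at the levels $x_j$. By (4), $\Phi$ is Lipschitz in $m$ for the $L^1$ norm, uniformly in the filtration. We may therefore assume that $H$ is smooth and $|H|<1$.

Let $Z_j$ be independent standard normal variables, revealed at the same levels. For a large integer $n$, put
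$$X^{(j)}=\sum_{i\le j}n^{-2i}Z_i,\qquad g(X)=H(nX,n^3X,\dots,n^{2r+1}X).$$
The function $g$ is smooth and periodic. Since $n^{2j+1}(X^{(r)}-X^{(j)})=O(1/n)$ in $L^1$, we may replace $g(X^{(r)})$ by $H(W_n^{(0)},\dots,W_n^{(r)})$, where
$$W_n^{(j)}=n^{2j+1}X^{(j)}\bmod1 .$$

Given the previous levels, $W_n^{(j)}$ is a translate of $nZ_j\bmod1$. Its conditional density thus tends to $1$ uniformly. Backward induction in (1) shows that the value of $\Phi$ at $g(X^{(r)})$ converges to its value at $H$.

Finally, take $Z_0=\omega(0)$ and $Z_j=\eta^{-1/2}(\omega(x_j)-\omega(x_j-\eta))$ for $j\ge1$. In (4), this affects only genealogies that branch in one of the intervals $[x_j-\eta,x_j]$. Letting $\eta\to0$ completes the proof. ∎
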